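\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,setspace}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ua}{\underline a}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Seeding an Uncertain Technology\\ When Consumers Are Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small launch lets a good product go viral while a bad one dies out, provided that consumers check the product before passing it on. We study optimal seeding when checking has a small cost and consumers are Bayesian. There are $n$ consumers in a supercritical inhomogeneous random network with finitely many types and a positive kernel. A good product suits everyone, and a bad one would die out if everyone checked. Each consumer decides once, knowing her type and when and how she heard of the product. The designer commits to a launch and receives no feedback. Her loss is the expected adoption of a bad product plus $n$ times the probability that a good one fails to go viral. With free checking the optimal loss is logarithmic. With costly checking and unrestricted referrals, every deterministic launch loses $\Theta(n)$, and the best secret lottery over launches loses $n^{\gamma+o(1)}$, where $\gamma\in(0,1)$ is an explicit function of three eigenvalues. If the designer can also block a random share of referrals, the optimal loss is $\Theta(\log^2 n)$.
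\end{abstract}

\onehalfspacing

\section{Introduction}

People often install an app or forward a link because a friend sent it, without looking into it themselves. Firms often release a product to a small group, ration invitations, and say little about how widely it has been distributed. Gao \cite{gao} explains the small group. A designer who is unsure of her product should seed on the order of $\log n$ out of $n$ agents, since a good product then almost certainly goes viral and a bad one is seen by few. This argument needs consumers to screen what they pass on. Yet if the strategy works, nearly everyone who hears of a product hears of a good one. A consumer who understands this has no reason to check, and if she does not check she passes on bad products too. Can a launch still separate good products from bad ones?

We answer this question by making the screening decision endogenous. An agent who hears of the product may pay a small cost to learn whether it suits her, or may adopt it on trust. She knows the designer's strategy, the date, and whether she was seeded or referred. The designer does not know quality or the network and gets no feedback. She commits to a possibly random schedule of seeds. She wants a good product to go viral and a bad one to reach few people.

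We determine the optimal loss for three nested sets of instruments. First, if referrals are unrestricted, no predictable launch works. However the seeds are spread over types and dates, a bad product reaches a constant fraction of the population in expectation. This holds for arbitrarily small checking costs.

Second, an unpredictable launch does work. The designer almost always runs a logarithmic launch, but with small probability she runs a mass campaign at a random date instead. An early recipient cannot tell whether her referral came through a long chain of satisfied users or from yesterday's campaign, so she checks. The loss is $n^{\gamma+o(1)}$ with $\gamma<1$, and no lottery has a smaller exponent.

Third, suppose the designer can also ration invitations by blocking a random share of referrals. She can then hold a good product at the critical point while a bad one dies out. Repeating this in waves brings the loss down to order $\log^2 n$, which is again optimal. Secrecy, invitation limits and waves of seeds thus recover the logarithmic benchmark up to one extra logarithm.

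\paragraph{Related Literature} The network, the two states and the designer's trade-off come from Gao \cite{gao}, where transmission is exogenous and seeding takes place once. Transmission is also mechanical in the work of Akbarpour, Malladi and Saberi \cite{ams} on the value of network data, and in work on the costs of overexposure \cite{aak,ia}.

The closest model with rational consumers is that of McAdams and Song \cite{ms}. As in Banerjee \cite{ban}, their consumers infer quality from the date at which they hear of the product. They show that herding on adoption can occur only early in the life cycle, and they study when a producer should advertise. The idea that a late referral is bad news comes from these papers, and it drives one branch of our formula for $\gamma$. Our question is different: the designer wants to contain bad products, and we ask how well any schedule or lottery can do so in a finite network. Sadler \cite{sad} and Board and Meyer-ter-Vehn \cite{bm} study Bayesian adoption in random networks.

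Free riding on the information of others goes back to Grossman and Stiglitz \cite{gs}. Papanastasiou \cite{pap} shows that agents who share news in sequence may stop verifying it. Our first result is a network version of this force that holds for all seeding schedules. Pooling histories to make agents experiment is the idea behind \cite{kmp,ch}. The planner in those papers observes outcomes and sends recommendations, whereas ours observes nothing and controls only seeds and invitations. The main contribution here is the matching upper and lower bounds for lotteries, with and without invitation limits.

\section{Model}

\paragraph{Network and product.} We use the inhomogeneous random network of \cite{bjr}. There are $n$ agents and a finite set $\mathcal T$ of types. There are $n_i$ agents of type $i$, with $n_i/n\to\mu_i>0$. Agents of types $i$ and $j$ are linked independently with probability $\kappa(i,j)/n$, where $\kappa$ is symmetric and strictly positive. Independently of the network, the product is bad ($B$) with probability $q\in(0,1)$ and good ($G$) otherwise. A good product suits everyone. A bad product suits each agent of type $i$ independently with probability $a_i\in(0,1)$. Write $\ua=\min_i a_i$ and $\bar a=\max_i a_i$.

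Let $\lambda_G$ and $\lambda_B$ be the largest eigenvalues of
$$T^G=[\kappa(i,j)\mu_j]_{i,j}\qquad\text{and}\qquad T^B=[a_i\kappa(i,j)\mu_j]_{i,j}.$$
As in \cite{gao}, we assume $\lambda_B<1<\lambda_G$. The map
$$F(z)_j=1-\exp\Big(-\sum_i\kappa(i,j)\mu_iz_i\Big)$$
then has a unique fixed point $y\in(0,1)^{\mathcal T}$, and the giant component contains a fraction $\bar y=\sum_i\mu_iy_i$ of the agents \cite{bjr}. Let $\hat\lambda$ be the largest eigenvalue of the dual matrix $\hat T=[\kappa(i,j)\mu_j(1-y_j)]_{i,j}$. We have $\hat\lambda<1$, because $(1-y_i)\sum_jT^G_{ij}y_j=-(1-y_i)\log(1-y_i)<y_i$ for each $i$.

\paragraph{Launches.} A \emph{schedule} specifies, for each date $t=0,1,\dots$, seed counts $s_t=(s_{t,i})_i$ and an invitation rate $\theta_t\in[0,1]$. At date $t$, a uniformly random set of $s_{t,i}$ agents of type $i$ is seeded, independently across dates. An agent who adopts at date $t$ refers each neighbor independently with probability $\theta_t$, and the referral arrives at date $t+1$. An agent is \emph{exposed} when she is first seeded or referred. A tie counts as seeding, and later contacts are ignored. A schedule is \emph{open} if $\theta_t=1$ for all $t$.

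A \emph{launch} is a lottery over schedules, independent of the state and the network. The designer commits to it. Agents know the lottery but do not see the draw.

\paragraph{Consumers.} An agent acts once, when exposed. She observes her type, the date, and whether she was seeded or referred. Adoption pays $1$ if the product suits her and $-d<0$ otherwise. This payoff is realized after she has made her referrals. She can ignore the product, \emph{trust} (adopt it unchecked), or \emph{check} (pay $\omega>0$ and adopt exactly when it suits her). We assume $\omega<\ua$, so that checking is always better than ignoring. Indifferent agents check.

Let $g_{t,i}$ and $b_{t,i}$ be the expected numbers of type $i$ agents exposed by referral at date $t$ in the good and bad states. Relative to trusting, checking saves $(1-a_i)d$ in expectation when the state is bad. By Bayes' rule, a referred agent therefore checks if and only if
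\begin{equation}\label{check}
g_{t,i}\le R_i\,b_{t,i},\qquad\text{where } R_i=\frac{q}{1-q}\Big(\frac{(1-a_i)d}{\omega}-1\Big).
\end{equation}
Seeded agents follow the analogous rule, but our arguments do not depend on whether they check. Both sides of \eqref{check} depend only on earlier behavior, so each launch has a unique equilibrium outcome. In the good state every exposed agent adopts, so the spread of a good product does not depend on beliefs.

We assume that $\omega$ is small enough that $R_i\ua>1$ for all $i$. This says that learning of one satisfied user is not enough to make an agent skip the check.

\paragraph{Objective.} The product \emph{goes viral} if at least $\bar yn/2$ agents adopt it. Let $A^B$ be expected adoption in the bad state. The designer minimizes the loss
$$L=A^B+n\Pr(\text{the product does not go viral}\mid G).$$
This is the trade-off that determines the number of seeds in \cite{gao}. Putting positive weights on the two terms would change only constants. If checking were free, everyone would check, and $k$ seeds would lose about $k+ne^{-\Theta(k)}$. The optimal loss would then be $\Theta(\log n)$.

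\section{Optimal Seeding}

Define
$$\alpha=\frac{\log\lambda_G}{\log(1/\hat\lambda)},\qquad \beta=\frac{\log(1/\lambda_B)}{\log\lambda_G},\qquad \gamma=\min\Big\{\frac1{1+\beta},\ \frac{1+\alpha}{2+\alpha+\beta}\Big\}.$$

\begin{theorem}\label{main}
Under the assumptions of Section 2, as $n\to\infty$:
\begin{enumerate}
\item There is $c>0$ such that every deterministic open schedule with at least one seed has $A^B\ge cn$. Hence the optimal loss over deterministic open schedules is $\Theta(n)$.
\item The optimal loss over lotteries of open schedules is $n^{\gamma+o(1)}$. For each $\epsilon>0$, a loss of at most $n^{\gamma+\epsilon}$ is attained by a lottery that, with probability $1-o(1)$, seeds $O(\log n)$ agents at date $0$ and nobody else.
\item The optimal loss over all launches is $\Theta(\log^2n)$. This order is attained by a lottery with deterministic invitation rates that, with probability $1-o(1)$, runs $O(\log n)$ waves of $O(\log n)$ seeds each.
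\end{enumerate}
\end{theorem}

To see where $\gamma$ comes from, let $m=\log n/\log\lambda_G$, so that
$$\lambda_G^{m}=n,\qquad\lambda_B^m=n^{-\beta},\qquad\hat\lambda^{\alpha m}=n^{-1}.$$
Suppose the loss is $n^x$. By \eqref{check}, agents trust at any date when a good product would be reaching many more than $n^x$ people. This window opens within about $xm$ dates of the first seed. It lasts $(1-x)m$ dates while the good product grows and $\alpha(1-x)m$ more while it burns out. A bad product survives until the window with probability about $n^{-\beta x}$, and it then spreads unchecked. Its expected reach is $n^{\psi(x)}$, where
$$\psi(x)=-\beta x+\min\{1,(1+\alpha)(1-x)\}.$$
The function $\psi$ is strictly decreasing, and $\gamma$ is its fixed point. For example, with one type, mean degree $2$ and $a=0.4$, we get $\gamma\approx0.57$.

We first collect the tools and then prove the three points in order.

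\subsection{Preliminaries}

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the primitives and on small parameters $\epsilon,\delta$ already fixed. Constants in $O(\epsilon)$ and $O(\delta)$ depend only on the primitives. Counts by type are row vectors, and $|x|$ is the sum of the entries of $x$.

Let $M=[\kappa(i,j)n_j/n]_{i,j}$. It has largest eigenvalue $\lambda_n\to\lambda_G$, and left and right eigenvectors $w$ and $v$ with entries in $[1,C]$. Let $I_t$ count, by type, the agents exposed at date $t$, and let $Y_t=\sum_{u\le t}|I_u|$. An exposed agent adopts with probability at least $\ua$, so the expected number exposed in the bad state lies between $A^B$ and $A^B/\ua$.

Reveal a link only when an adopter tries to use it. If $J$ counts the adopters at date $t$, each unexposed agent of type $j$ who is not seeded at $t+1$ is referred independently with probability
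\begin{equation}\label{step}
1-\prod_i\big(1-\theta_t\kappa(i,j)/n\big)^{J_i}.
\end{equation}
Fix a schedule and the agents' behavior. Drawing each date's seeds first and then handling adopters one at a time gives the usual comparisons with branching forests. These forests have one tree per seed, and only adopters have children.
\begin{itemize}
\item[(B1)] The process is dominated by the forest in which an adopter of type $i$ at date $t$ has $\mathrm{Bin}(n_j,\theta_t\kappa(i,j)/n)$ children of type $j$.
\item[(B2)] Until $k$ agents have been exposed, the process dominates the forest with $n_j-k$ in place of $n_j$, grown from seeds that were not already exposed.
\item[(B3)] Let $K=\lceil n^{1/4}\rceil$. Except with probability $O(n^{-1/2})$, the process can be coupled to agree, on its first $K$ individuals in order of date, with the forest that has independent $\mathrm{Poisson}(\theta_tM_{ij})$ offspring. Indeed, each of the $O(K)$ offspring distributions and seed draws contributes a total variation error $O(K/n)$.
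\end{itemize}
We also use the standard moment formulas for a multitype branching process \cite{har}. Suppose its mean matrix has entries bounded between positive constants and largest eigenvalue $r$, and its offspring variances are bounded. Then the size $Z_t$ of generation $t$ from one individual satisfies
\begin{equation}\label{mom}
cr^t\le \E Z_t\le Cr^t,\qquad \E Z_t^2\le C\sum_{u=0}^t r^{2t-u}.
\end{equation}

The first lemma says that inducing agents to check costs the designer a constant amount for each agent who checks in the \emph{good} state.

\begin{lemma}\label{price}
\textup{(a)} Take a launch with loss $L=o(n)$ and hold its equilibrium behavior fixed. There is a single schedule, open if the launch uses only open schedules, whose loss plus $Q$ is at most $CL$. Here $Q$ is the expected number of referred agents who check in the good state under that schedule. The schedule has between $1$ and $CL$ seeds.

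\textup{(b)} Take a schedule whose rates $\theta_t$ are bounded below by a positive constant, and a finite set $D$ of positive dates. Let $Q_D$ be the expected number of agents exposed by referral at dates in $D$ in the good state, and suppose $Q_D=o(n)$. There is a launch that follows this schedule with probability at least $1-CQ_D/n$ and under which all agents referred at dates in $D$ check. Its other schedules have the same rates and seed only before date $\max D$.
\end{lemma}

\begin{proof}
(a) Summing \eqref{check} over the pairs $(t,i)$ that check shows that the average of $Q$ over the lottery is at most $\max_iR_i\cdot A^B/\ua$. So the average of loss plus $Q$ is at most $CL$, and some schedule does no worse than average. It has a seed, since otherwise its loss is $n$. If it has $S_i$ seeds of type $i$ in total, the expected number of distinct agents among them is at least $n_i(1-e^{-S_i/n_i})\ge\min\{S_i,n_i\}/2$. All of these agents are exposed in the bad state, so $S_i\le CL$.

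(b) Fix a small $\delta>0$. For $t\in D$, let \emph{campaign $t$} be the schedule that seeds all but $\lceil\delta n_i\rceil$ agents of each type $i$ at date $t-1$, and nobody else. Let $f_i$ be the expected number of type $i$ agents it exposes by referral at date $t$ in the good state. By \eqref{step}, $f_i\ge c_1\delta n$. Each such agent has a referrer who would adopt a bad product with probability at least $\ua$, so the corresponding number in the bad state is at least $\ua f_i$. Conditional on campaign $t$, the value of $R_ib_{t,i}-g_{t,i}$ is therefore at least $\zeta n$, where $\zeta=c_1\delta\min_i(R_i\ua-1)$.

For $t>u$, let $\phi_{u,t}$ be the expected number of agents that campaign $u$ exposes at date $t$ in the good state. These exposures use links between two unseeded agents, so $\sum_{t>u}\phi_{u,t}\le C_1\delta^2n$. Neither $c_1$ nor $C_1$ depends on $\delta$, so we may choose $\delta$ with $C_1\delta^2\le\zeta/2$.

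Let $g^0_t$ be the good-state referrals under the given schedule. Define $\pi_t$ for $t\in D$ recursively by
$$\zeta n\,\pi_t=|g_t^0|+\sum_{u\in D,\ u<t}\pi_u\phi_{u,t}.$$
Summing over $t$ gives $\sum_t\pi_t\le 2Q_D/(\zeta n)<1$. Run campaign $t$ with probability $\pi_t$, and the given schedule otherwise. For $t\in D$, campaign $t$ contributes at least $\zeta n\pi_t$ to $R_ib_{t,i}-g_{t,i}$. All other schedules together subtract at most this amount. Hence \eqref{check} holds.
\end{proof}

The second lemma describes the spread of a good product. It uses the following consequence of \eqref{step}. Suppose the state is good, $\theta_t=1$, and at most $2\delta n$ agents have been exposed by date $t$ or are seeded at $t+1$. Then the conditional mean of the referrals at $t+1$ is at least $(1-O(\delta))I_tM$. By the Chernoff bound,
\begin{equation}\label{grow}
I_{t+1}v\ge(1-O(\delta))\lambda_G\,I_tv\qquad\text{except with conditional probability }Ce^{-c|I_t|}.
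\end{equation}

\begin{lemma}\label{life}
Fix $\epsilon>0$ and let the state be good.

\textup{(a)} Suppose $k\ge1$ agents are exposed at date $u$ and $o(n)$ were exposed earlier. Suppose that for the next $(1+\epsilon)m$ dates $\theta_t=1$ and there are no new seeds. With probability at least $1-Ce^{-ck}$, at most $(1+\epsilon)(1-y_j)n_j$ agents of each type $j$ are unexposed after these dates. For small $\epsilon$, the product has then gone viral.

\textup{(b)} Under an open schedule with $o(n)$ seeds, with probability $1-o(1)$, at least $(1-\epsilon)(1-y_j)n_j$ agents of each type $j$ are never exposed.
\end{lemma}

\begin{proof}
Put $u=0$ in (b). We use Sellke's representation \cite{sel}. Give each agent an independent $\mathrm{Exp}(1)$ threshold. From date $u$ on, each exposed agent of type $i$ adds $-\log(1-\kappa(i,j)/n)$ to the pressure on type $j$. An unexposed agent is referred one date after the pressure on her type passes her threshold. This reproduces \eqref{step}.

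Let $z_{t,j}$ be the fraction of type $j$ exposed by date $t$, and fix $\delta'>0$. Except with probability $Ce^{-cn}$, the empirical distribution function of the thresholds of each type is uniformly within $\delta'/2$ of its mean. On that event, for all $t\ge u$ and in each coordinate,
$$z_{t+1}\ge F(z_t)-\delta',\qquad\text{and in case (b) also}\qquad z_{t+1}\le F(z_t)+\delta'.$$
The map $F$ is increasing. By strict concavity along rays, $F(\sigma y)>\sigma y$ for $0<\sigma<1$ and $F(\sigma y)<\sigma y$ for $\sigma>1$, in every coordinate.

Fix $\delta$ small relative to $\epsilon$, and $\delta'$ small relative to $\delta$. In case (b), induction gives $z_t\le(1+\delta)y$ for all $t$, which proves (b).

In case (a), iterate \eqref{grow}. The failure probabilities sum to at most $Ce^{-ck}$, and otherwise $Y_t>\delta n$ within $(1+\epsilon/2)m$ dates. Since $\kappa$ is positive, one date later $z_t\ge\sigma y$ for a constant $\sigma>0$ that depends on $\delta$. Each further date raises $\sigma$ by a constant until $\sigma\ge1-\delta$. This takes $O(1)$ dates.
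\end{proof}

\subsection{Predictable launches}

\begin{proof}[Proof of point 1]
Fix a nonempty deterministic open schedule. Let
$$x_t=\sum_{u\le t}s_uM^{t-u},\qquad X_t=x_tv,$$
so that $X_{t+1}=\lambda_nX_t+s_{t+1}v$. By (B1), \eqref{mom} and Minkowski's inequality, in either state
\begin{equation}\label{second}
\E Y_t^2\le CX_t^2.
\end{equation}
Given the adopters $J$ at date $t$, by \eqref{step} the expected number of type $j$ agents referred at $t+1$ is at least
$$(JM)_j-C|J|(Y_t+|s_{t+1}|)/n.$$
The expected number of seeds at $t+1$ who were already exposed is at most $C|s_{t+1}|Y_t/n$. By \eqref{second}, both error terms have expectation at most $\Delta_{t+1}:=CX_{t+1}^2/n$.

Let $\tilde g_t$ and $\tilde b_t$ be the expected numbers of adopters at date $t$, seeds included, in the two states. Put $\rho=\ua/\max_iR_i$, $e_0=0$ and $e_{t+1}=\lambda_ne_t+2\Delta_{t+1}$. We claim that
\begin{equation}\label{track}
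\tilde g_t\ge x_t-e_tw,\qquad \tilde b_t\ge\rho x_t-e_tw.
\end{equation}
This is clear for $t=0$. If it holds at $t$, then with $e'=\lambda_ne_t+\Delta_{t+1}$,
$$g_{t+1}\ge x_tM-e'w,\qquad b_{t+1}\ge\rho x_tM-e'w.$$
Consider type $j$ agents referred at $t+1$ in the bad state. If they trust, $b_{t+1,j}$ of them adopt in expectation. If they check, then by \eqref{check} the number is $a_jb_{t+1,j}\ge\rho g_{t+1,j}$. In both cases it is at least $\rho(x_tM)_j-e'w_j$. Adding the new seeds, who adopt with probability at least $\ua\ge\rho$, proves \eqref{track} at $t+1$.

Since $X_u\le\lambda_n^{u-t}X_t$ for $u\le t$, we have $e_t\le CX_t^2/n$. Hence $A^B\ge cX_t-CX_t^2/n$ for every $t$. Choose $\delta$ so that the right side is at least $cX_t/2$ whenever $X_t\le\delta n$. If $s_tv\ge\delta n/2$ at some date, those seeds alone make $A^B$ of order $n$. Otherwise, the last date with $X_t\le\delta n$ has $X_t\ge\delta n/(2\lambda_n)$, and again $A^B$ is of order $n$. Finally, the empty schedule loses $n$.
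\end{proof}

\subsection{Lotteries}

\begin{proof}[Proof of point 2]
\emph{Upper bound.} Fix a small $\epsilon>0$, and $\delta$ small relative to $\epsilon$. The base schedule is open and seeds $k=\lceil C\log n\rceil$ agents of one type at date $0$. Choose $C$ so that Lemma \ref{life}(a), applied with $\delta$ in place of $\epsilon$, fails with probability at most $1/n$. Let
$$t_1=\lceil\gamma m\rceil,\qquad t_2=\big\lceil(1+\epsilon)\big(1+\alpha(1-\gamma)\big)m\big\rceil.$$
Apply Lemma \ref{price}(b) with $D=\{1,\dots,t_1\}$. By (B1), $Q_D\le Ck\lambda_n^{t_1}=n^{\gamma+o(1)}$. The campaigns therefore have total probability at most $n^{\gamma-1+o(1)}$. They contribute at most $n^{\gamma+o(1)}$ to the loss and to expected exposure in either state. It remains to bound $A^B$.

Under the base schedule in the bad state, everyone referred up to date $t_1$ checks. So $O(k)$ agents are exposed by then in expectation, and at most $n^{-\beta\gamma+o(1)}$ at date $t_1+1$. Each of the latter leads in expectation to at most $\min\{n,C\lambda_n^{t_2-t_1}\}$ exposures by date $t_2$. Including the campaigns,
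\begin{equation}\label{early}
\sum_{t\le t_2}|b_t|\le n^{\gamma+o(1)}+n^{\psi(\gamma)+O(\epsilon)}=n^{\gamma+O(\epsilon)}.
\end{equation}

Now consider the base schedule in the good state. Outside an event of probability $1/n$, the mean matrix of the process after date $(1+\epsilon)m$ is at most $(1+2\delta)\hat T$. Expected exposures from date $t_2$ on are thus at most
$$1+Cn\big((1+2\delta)\hat\lambda\big)^{(1+\epsilon)\alpha(1-\gamma)m}\le Cn^\gamma.$$
Including the campaigns, $\sum_{t\ge t_2}|g_t|\le n^{\gamma+o(1)}$.

From date $t_2$ on, agents' own incentives contain the bad product. If type $i$ trusts at date $t$, then $b_{t,i}\le g_{t,i}$ by \eqref{check}. So whatever type $i$ does, its expected adoption in the bad state at date $t$ is at most $a_ib_{t,i}+g_{t,i}$. There are no more seeds, and hence
$$b_{t+1}\le b_t\,\mathrm{diag}(a)M+g_tM\qquad(t\ge t_2).$$
The largest eigenvalue of $\mathrm{diag}(a)M$ tends to $\lambda_B<1$. Therefore
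$$\sum_{t\ge t_2}|b_t|\le C\Big(|b_{t_2}|+\sum_{t\ge t_2}|g_t|\Big).$$
Together with \eqref{early}, this gives $L\le n^{\gamma+O(\epsilon)}$.

\medskip
\emph{Lower bound.} Suppose that for infinitely many $n$ some lottery of open schedules has loss at most $n^{\xi'}$, where $0<\xi'<\xi<\gamma$. Take the schedule given by Lemma \ref{price}(a). For it, $A^B$, $Q$ and the number of seeds are all $O(n^{\xi'})$. Measure time from its first seed. Fix a small $\epsilon>0$, and $\delta$ small relative to $\epsilon$.

Define $X_t$ as in the proof of point 1. Estimate \eqref{second} and the good-state half of \eqref{track} did not use equilibrium behavior, so they apply here. Let $t_1$ be the first date with $X_t\ge n^\xi$. Then $t_1\le(\xi+o(1))m$, and $X_t\le Cn^\xi\lambda_n^{t-t_1}$ for $t\ge t_1$. Put
$$W=\lfloor(1-\xi-\epsilon)(1+\alpha)m\rfloor.$$
We first show that all agents referred at dates $t_1+1,\dots,t_1+W$ trust.

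Work in the good state. By \eqref{second}, \eqref{track} and the Paley--Zygmund inequality, $|I_{t_1}|\ge cn^\xi$ with probability at least $c$. Let $\tau$ be the first date with $Y_t>\delta n$. By Markov's inequality, with probability $1-o(1)$,
$$Y_{t_1}\le n^\xi\log n\qquad\text{and}\qquad\tau>t_1+(1-\xi-\epsilon)m.$$
On these events, except with probability $o(1)$, \eqref{grow} shows that $I_tv$ grows geometrically from $t_1$ to $\tau$. So $|I_t|\ge cn^\xi$ on that interval, and $|I_\tau|\ge cn$.

By Lemma \ref{life}(b), with probability $1-o(1)$, at least $(1-\delta)(1-y_j)n_j$ agents of each type $j$ are unexposed at every date. While this holds, \eqref{step} shows that the conditional mean of the referrals at $t+1$ is at least $cI_t\hat T$. It is at least $(1-O(\delta))I_t\hat T$ if $|I_t|\le\delta n$, and this condition fails at no more than $1/\delta$ dates. Apply the Chernoff bound at each date and multiply by the right eigenvector of $\hat T$. Except with probability $o(1)$, this gives
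$$|I_{\tau+u}|\ge cn\big((1-O(\delta))\hat\lambda\big)^u\ge n^\xi\qquad\text{for }0\le u\le\alpha(1-\xi-\epsilon)m.$$
So with probability at least $c$, we have $|I_t|\ge cn^\xi$ throughout $[t_1,t_1+W]$, with a constant fraction of every type unexposed. At each of the dates $t_1+1,\dots,t_1+W$, the expected number of referred agents of each type is then at least $cn^\xi$. This exceeds $Q$, so none of them checks.

Now work in the bad state, and apply (B2) to the first seed with $k=\lceil\delta n\rceil$. Up to date $t_1$, an individual of type $i$ adopts with probability at least $a_i$. This gives a branching process with eigenvalue $(1-O(\delta))\lambda_B$. By \eqref{mom} and the bound $\Pr(Z_t>0)\ge(\E Z_t)^2/\E Z_t^2$, it is alive at date $t_1+1$ with probability at least $n^{-\beta\xi-\epsilon}$. For the next $W$ dates everyone adopts. By \eqref{mom} and Paley--Zygmund, a survivor has at least $c((1-O(\delta))\lambda_G)^W$ descendants with probability at least $c$. Hence
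$$A^B\ge cn^{-\beta\xi-\epsilon}\min\big\{n,\ n^{(1+\alpha)(1-\xi)-O(\epsilon)}\big\}\ge n^{\psi(\xi)-O(\epsilon)}.$$
Since $\psi(\xi)>\gamma>\xi'$, this contradicts $A^B=O(n^{\xi'})$ when $\epsilon$ is small.
\end{proof}

\subsection{Invitation limits}

In an open launch, a good product grows exponentially while the designer waits for a bad one to die, and each of its early users must be induced to check. Invitation limits remove this growth. The cost that remains comes from keeping enough users active that a good product does not die by chance.

\begin{proof}[Proof of point 3]
\emph{Upper bound.} Let $H=\lceil3\log n/\log(1/\bar a)\rceil$. A \emph{wave} starting at date $u$ seeds $H$ agents of one type and sets $\theta_t=1/\lambda_n$ for $u\le t<u+H$. It then sets $\theta_t=1$ for $n$ dates, by which time the cascade has ended. The base schedule consists of $\lceil C_2\log n\rceil$ consecutive waves, for a large constant $C_2$. Let $D$ consist of the dates $u+1,\dots,u+H$ of all waves.

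Consider the good state. Call a wave \emph{fresh} if at most $n^{3/4}$ agents have been exposed when it starts. We claim that, conditional on the past, a fresh wave has two properties:
\begin{itemize}
\item[(i)] It goes viral with probability at least $c$.
\item[(ii)] Except with probability $n^{-5/4}$, it either goes viral or exposes at most $2n^{2/3}$ agents.
\end{itemize}
By (B1) and \eqref{mom} with $r=1$, the number of agents the wave exposes up to date $u+H$ has second moment at most $CH^5$. It therefore exceeds $n^{2/3}$ with probability at most $CH^5n^{-4/3}$.

For (i), note that with probability $1-o(1)$ none of the $H$ seeds was already exposed. The forest in (B2) with $k=\lceil2n^{3/4}\rceil$ has eigenvalue $1-O(n^{-1/4})$. By \eqref{mom}, each of its $H$ trees survives $H$ generations with probability at least $c/H$. So with probability at least $c$, someone is exposed at date $u+H$. Once the limit is lifted, suppose someone is newly exposed and $o(n)$ agents have been exposed in all. For any constant $k_0$, the next generation has at least $k_0$ members with probability bounded away from zero. By Lemma \ref{life}(a), the product then goes viral within $2m$ dates with probability at least $c$. This proves (i).

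For (ii), apply the last statement to consecutive blocks of $\lceil2m\rceil$ dates. The probability that $1\le|I_t|<\log^2n$ for all of the first $\log^3n$ dates after the limit is lifted is at most $e^{-c\log^2n}$. If $|I_t|$ first leaves this range by hitting zero, at most $O(\log^5n)$ further agents are exposed. If it leaves by reaching $\log^2n$, Lemma \ref{life}(a) shows that the product goes viral except with probability $Ce^{-c\log^2n}$. This proves (ii).

It follows that the product has not gone viral after $j$ waves with probability at most $(1-c)^j+jn^{-5/4}$. For large $C_2$, this is $O(1/n)$ after the last wave.

By (B1), any wave exposes at most $CH^2$ agents in expectation at dates in $D$, whatever the past. If the product has already gone viral, some type has lost a constant fraction of its members. The mean matrix under the limit then maps $v$ to at most $(1-c)v$, and the bound improves to $CH$. Summing over waves,
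$$Q_D\le C\sum_{j\le C_2\log n}\Big[H^2\big((1-c)^j+jn^{-5/4}\big)+H\Big]=O(\log^2n).$$
By Lemma \ref{price}(b), campaigns that add $O(\log^2n)$ to the loss make everyone referred at dates in $D$ check. In the bad state, a wave then exposes at most $CH\bar a^{\,t-1}$ agents in expectation at date $u+t$, for $1\le t\le H$. These terms sum to $O(H)$, and the cascade is still alive at date $u+H$ with probability at most $n^{-2}$. So the base schedule has $A^B=O(H\log n)$, and $L=O(\log^2n)$.

\medskip
\emph{Lower bound.} Take any launch with $L\le\log^2n$, and the schedule given by Lemma \ref{price}(a). It has $O(\log^2n)$ seeds, its $A^B$ is $O(\log^2n)$, and under it a good product goes viral with probability $1-o(1)$. Since $Q\le CL$, it suffices to show that $Q\ge c\log^2n$.

Now let $H=\lfloor\log n/(10\log(1/\ua))\rfloor$. Call a date \emph{active} if referred agents of some type check at that date. Consider the Poisson forest of (B3) in the good state. The \emph{deadline} of a tree is the $H$th active date after its seed date, or $\infty$ if there is none. A tree \emph{succeeds} if it has a member born at its deadline. The \emph{pruned forest} consists of the individuals born no later than the deadline of their tree.

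\emph{Step 1: some tree succeeds.} The bad-state forest is obtained from the good-state forest by deleting the descendants of individuals who check and are not suited. A member of the pruned forest has at most $H$ ancestors who check. It is therefore retained with probability at least $\ua^H\ge n^{-1/10}$. Let $\nu$ be the probability that the pruned forest has at least $K$ members. On that event, select $K$ of them. By (B3) in the bad state,
$$\nu Kn^{-1/10}\le \E\min\{K,\text{size of the bad-state forest}\}\le A^B/\ua+o(1).$$
So $\nu=o(1)$. By (B3) in the good state, the whole forest has at least $K$ members with probability $1-o(1)$. If no tree succeeds, the whole forest equals the pruned one. Hence some tree succeeds with probability $1-o(1)$.

\emph{Step 2: success requires many checks.} Let $\eta=H^{-2}$. Mark each referred individual who checks, independently, with probability $1-e^{-\eta}$. (This is the ghost field device of percolation theory \cite{ab}.) Call a tree \emph{marked} if it has a marked member born no later than its deadline. We claim that every tree satisfies
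\begin{equation}\label{ghost}
\Pr(\text{marked})\ge c\Pr(\text{succeeds}).
\end{equation}
We may assume that the deadline $t^*$ is finite. The \emph{line} of an individual consists of it and its descendants up to date $t^*$. Consider an individual of type $i$ born at date $t<t^*$. The number of its children whose line reaches date $t^*$ is Poisson, say with mean $P_{t,i}$. The number whose line contains a mark is Poisson, say with mean $U_{t,i}$. Let $h$ be the number of active dates strictly between $t$ and $t^*$. We show by backward induction that
$$U_{t,i}\ge\rho P_{t,i},\qquad\text{where }\rho=(c_0h/H)^2\text{ and }c_0=\frac{\min_{i,j}M_{ij}}{16|\mathcal T|\max_{i,j}M_{ij}}.$$
This is trivial at $t=t^*-1$. Suppose it holds at a date $t$ after the seed date. Let $p_j=1-e^{-P_{t,j}}$, and let $p'_j$ be the probability that the line of a type $j$ individual born at $t$ contains a mark. Then
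$$P_{t-1,i}=\theta_{t-1}\sum_jM_{ij}p_j,\qquad U_{t-1,i}=\theta_{t-1}\sum_jM_{ij}p'_j.$$
Since $\rho\le1/2$, the binomial series gives
$$p_j'\ge1-(1-p_j)^\rho\ge\rho p_j+\rho p_j^2/4.$$
If $t$ is not active, this completes the step. If $t$ is active, then for some type $j$ the individual may itself be marked. The last bound is at most $5/8$, so this adds at least $\frac38(1-e^{-\eta})\ge\eta/8$ to it. With $\bar p=\max_jp_j\le1$, the AM--GM inequality gives
$$\frac{\rho\bar p^2}{4}+\frac\eta8\ge\frac{\bar p}{16}\big(2\sqrt{\rho\eta}+\eta\big).$$
Consequently,
$$\sum_jM_{ij}p'_j\ge\Big(\rho+c_0\big(2\sqrt{\rho\eta}+\eta\big)\Big)\sum_jM_{ij}p_j\ge\Big(\sqrt\rho+\frac{c_0}H\Big)^2\sum_jM_{ij}p_j,$$
which completes the induction. At the seed, $h=H-1$ and so $\rho\ge c_0^2/4$. Since $1-e^{-\rho P}\ge\rho(1-e^{-P})$, this proves \eqref{ghost}.

\emph{Step 3: the checks occur in the actual network.} Order the trees by seed date, and consider the first one that is marked or succeeds. By Step 1, it exists with probability $1-o(1)$. By \eqref{ghost}, each tree is marked with conditional probability at least $c$ given that it is marked or succeeds. The trees are independent, so this first tree is marked with probability at least $c$.

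On that event, all earlier trees died before their deadlines, and all later trees have deadlines at least as late as this tree's. Thus everyone born up to the date of the mark belongs to the pruned forest. That forest has fewer than $K$ members with probability $1-o(1)$. By (B3), the actual process therefore contains a marked agent with probability at least $c$. This probability is at most $\eta Q$, so $Q\ge cH^2$.
\end{proof}

\section{Discussion}

The rates in Theorem \ref{main} do not depend on the checking cost, the prior or the consumers' payoffs, as long as the cost is positive and small. These parameters affect only constants and lower-order terms. In this sense the logarithmic loss under free checking is a knife-edge case. Part of Gao's prescription survives, since the near-optimal launches above almost always use very few seeds. What changes is that consumers must not be sure that the launch is small.

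The two branches of $\gamma$ reflect two ways of containing a bad product. If $\lambda_B\le\hat\lambda$, the first branch is the minimum, and it is enough to make an escape from the early checks unlikely. If $\lambda_B>\hat\lambda$, the second branch is smaller. The designer then ends the early checks sooner and relies on consumers to resume checking once a good product would already have reached them.

The lower bounds in points 2 and 3 use incentives only through Lemma \ref{price}(a). They therefore also apply to a planner who can order agents to check, by type and date, but who counts the cost of the checks. A designer with no such power matches this planner's exponent in point 2 and her order of loss in point 3.

Several assumptions matter. The designer must be able to commit to campaigns that she would rather not run, and a referred agent must be unable to see that a campaign has taken place. Agents cannot wait, and nobody discounts the future. Good products suit everyone, and even pessimistic agents prefer checking to ignoring. Invitation limits act by blocking referrals independently, and the lower bound in point 3 is specific to that instrument.

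Some natural questions remain open. With free private signals, as in \cite{ms}, pessimistic agents reject the product outright, and this might serve the designer as a substitute for invitation limits. With discounting, the waves in point 3 become costly, and the trade-off between speed and safety would have to be solved. It would also be useful to know how much can be achieved without commitment.

\end{document}
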